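# On the Lebesgue constant of sparse grid least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares regression on a sparse grid with $N$ points is stable in $L_2$ once the number $n$ of uniformly distributed data points is of order $N\log N$. We ask by how much the regression function can exceed the data, i.e. we ask for the Lebesgue constant of the method.

In every dimension $m\ge2$, the answer for this coupling is $N^{(m-1)/(2m-1)+o(1)}$, although the orthogonal projection onto the same space has a polylogarithmic norm. For $n\asymp N^{1+\alpha}$, the exact order is $(\log N)^{(m-1)\lceil1/\alpha\rceil}$. We also determine the exponent $p$ at which $L_p$ stability is lost, and the optimal coupling and worst-case convergence rate in the maximum norm.

## 1 Introduction

In *function regression*, an unknown function on $\Omega=[0,1]^m$ has to be recovered from values $y_1,\dots,y_n$ observed at scattered points $\mathbf t_1,\dots,\mathbf t_n$. For large data sets in moderate dimensions, a common approach is to compute

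$$P\mathbf y:=\arg\min_{h\in V_k}\frac1n\sum_{i=1}^n(h(\mathbf t_i)-y_i)^2, \tag{1}$$

where $V_k$ is the piecewise linear sparse grid space of level $k$, see [4, 9]. Its dimension $N$ is only of order $2^kk^{m-1}$. Building on [6], Bohn [3] proved that (1) is stable in $L_2$ for independent uniform points if $n/\log n$ exceeds a constant multiple of $N$. He derived convergence rates from this and proposed the coupling $N\asymp n/\log n$ for noiseless data.

The error bounds of [3] concern a truncated version of $P\mathbf y$. In the experiments of [3, section 5], the truncation is dropped on the grounds that a piecewise linear regression function cannot exceed its data. The theorems there do not depend on this remark, but it raises a question: how large is the *Lebesgue constant*

$$\Lambda_\infty:=\max\{\|P\mathbf y\|_\infty : |y_1|,\dots,|y_n|\le1\}\,?$$

This number measures the sensitivity to bounded errors in the data. It also controls the distance from best uniform approximation.

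For full grid spline and wavelet spaces, $\Lambda_\infty$ is bounded in probability when $N\log n=o(n)$, see [5, 12]. For sparse grids, the results of [3] give $\Lambda_\infty\lesssim\sqrt N$, an order which suitable points achieve for any space [13]. A general perturbation bound of Maran and Szepesvári [14, proposition 9] shows that $\Lambda_\infty$ is close to the norm of the orthogonal projection once $n$ exceeds $N^2$ by logarithmic factors.

The closest results concern trigonometric hyperbolic crosses. Dũng [8] proves $L_p$ stability of least squares, up to logarithms, for exponents $p>2$ with an oversampling factor $k^{1+\frac32(m-1)(p-2)+o(1)}$. Dai and Prymak [7] show that $N^{1+\varepsilon}$ random points discretize the uniform norm. These results give sufficient sample sizes. We know of no earlier lower bound which shows that least squares on a sparse grid is unstable in the maximum norm while it is stable in $L_2$.

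In this paper, we prove matching upper and lower bounds. For every $m\ge2$, with probability tending to one,

$$\Lambda_\infty=N^{\frac{m-1}{2(m-1)+\lambda}+o(1)}\qquad\text{if } n\asymp N(\log N)^\lambda,\ \lambda>0, \tag{2}$$

$$\Lambda_\infty\asymp(\log N)^{(m-1)\lceil1/\alpha\rceil}\qquad\text{if } n\asymp N^{1+\alpha},\ \alpha>0. \tag{3}$$

In the setting of (2), the $L_p$ norm of $P$ is polylogarithmic for $2\le p<2+\lambda/(m-1)$ and grows like a power of $N$ above this threshold. For functions of mixed Hölder smoothness $0<s\le2$, the best coupling with $n\ge N(\log k)^m$ leads to the worst-case uniform error

$$n^{-s}\exp\Big((2+o(1))\sqrt{s(m-1)\log n\,\log\log n}\Big). \tag{4}$$

The cause is the anisotropy of the basis functions. A data point influences the points in long, thin boxes around it. These pass the influence on through boxes which are thin in another direction. In this way a tree grows inside the data set. From one generation to the next, the $\ell_2$ norm of the influence decreases, but its $\ell_1$ norm increases by a factor of order $k^{m-1}$. The main work is to show that these contributions do not cancel.

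We fix the notation for the regression problem in section 2 and study the sparse grid kernel in section 3. Section 4 contains the stability bounds. Convergence rates and couplings follow in section 5, and section 6 lists the questions which remain open.

## 2 Least-squares regression

Let $m\ge2$ and let $\mathbf t_1,\dots,\mathbf t_n$ be independent and uniformly distributed in $\Omega$. Let $K$ be the reproducing kernel of $V_k\subset L_2(\Omega)$, so that $K_{\mathbf t}:=K(\mathbf t,\cdot)$ satisfies $\langle h,K_{\mathbf t}\rangle=h(\mathbf t)$ for $h\in V_k$. We define

$$Gh:=\frac1n\sum_{i=1}^nh(\mathbf t_i)K_{\mathbf t_i}\quad(h\in V_k),\qquad Q\mathbf y:=\frac1n\sum_{i=1}^ny_iK_{\mathbf t_i}.$$

If $G$ is invertible, the normal equations of (1) give $P=G^{-1}Q$. With $Z(\mathbf x,\mathbf t):=\langle K_{\mathbf x},G^{-1}K_{\mathbf t}\rangle$, we have $P\mathbf y(\mathbf x)=\frac1n\sum_iZ(\mathbf x,\mathbf t_i)y_i$. Thus $\Lambda_\infty$ is the maximum of the *Lebesgue function*

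$$\Lambda(\mathbf x):=\frac1n\sum_{i=1}^n|Z(\mathbf x,\mathbf t_i)|. \tag{5}$$

More generally, $\Lambda_p$ denotes the norm of $P$ from $\mathbb R^n$, equipped with $(\frac1n\sum_i|y_i|^p)^{1/p}$, to $L_p(\Omega)$. Operator norms without an index refer to $p=2$. If $G$ is singular, all stability constants and errors are taken to be infinite.

For $J\subset\{1,\dots,n\}$, let $G^J$ be $G$ without the summands $i\in J$, still with the factor $1/n$. Let $Z^J$ be the corresponding kernel.

**Lemma 1.** *Let $i\ne j$, let $G^{\{i,j\}}$ be invertible and put $\kappa_i:=1+Z^{\{i\}}(\mathbf t_i,\mathbf t_i)/n\ge1$. Then*

$$\Big|Z(\mathbf x,\mathbf t_j)+\frac{\kappa_i}nZ(\mathbf x,\mathbf t_i)Z(\mathbf t_i,\mathbf t_j)\Big|\le\big|Z^{\{i,j\}}(\mathbf x,\mathbf t_j)\big|.$$

*Proof.* The Sherman–Morrison formula gives

$$Z(\mathbf x,\mathbf t)=Z^{\{i\}}(\mathbf x,\mathbf t)-\frac{Z^{\{i\}}(\mathbf x,\mathbf t_i)\,Z^{\{i\}}(\mathbf t_i,\mathbf t)}{n\kappa_i}.$$

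For $\mathbf t=\mathbf t_i$, we get $Z^{\{i\}}(\cdot,\mathbf t_i)=\kappa_iZ(\cdot,\mathbf t_i)$. Hence the left-hand side of the assertion equals $|Z^{\{i\}}(\mathbf x,\mathbf t_j)|$. By the same argument, removing $j$ from $G^{\{i\}}$ multiplies this number by a factor of at least one. □

## 3 Sparse grids and their kernels

We use the prewavelets of [3, 10]. Level $0$ consists of the functions $1$ and $t$, and level $1$ of the function $1-|4t-2|$. For $l\ge2$ and odd $0<i<2^l$, the function $\gamma_{l,i}$ is continuous and piecewise linear on the mesh of width $2^{-l}$. Up to the factor $2^{l/2}/10$, its nonzero nodal values are $(1,-6,10,-6,1)$ at the nodes $i-2,\dots,i+2$. The exceptions are $\gamma_{l,1}$, with values $(-12,11,-6,1)$ at the nodes $0,\dots,3$, and its mirror image.

Different levels are orthogonal, and the levels $0,\dots,l$ span all linear splines of mesh width $2^{-l}$. With the tensor products $\gamma_{\mathbf l,\mathbf i}$, the sparse grid space of [3] is

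$$V_k=\operatorname{span}\Big\{\gamma_{\mathbf l,\mathbf i}:\sum_{j=1}^m\max(l_j,1)\le k+m-1\Big\}.$$

We write

$$L:=k^{m-1},\qquad N:=\dim V_k\asymp2^kL,\qquad\omega:=n/N.$$

Unless stated otherwise, we consider sequences of pairs $(k,n)$ with $k\to\infty$ and

$$\omega\ge(\log k)^m,\qquad\log n=O(k). \tag{6}$$

The level $k$ is always assumed to be large enough. *With high probability* means with probability tending to one. Constants, including those in $\lesssim$ and $\asymp$, may depend on $m$ and on other fixed parameters, but not on $k$ or on points of $\Omega$.

Let $|\mathbf u|_\times:=\prod_j|u_j|$. We will use the elementary estimate

$$\big|\{\mathbf u\in[-1,1]^m:|\mathbf u|_\times\le z\}\big|\lesssim z\,(1+\log(1/z))^{m-1},\qquad0<z\le1, \tag{7}$$

and the majorant

$$w(\mathbf u):=2^k\sum_{\mathbf l\in\mathbb N_0^m,\ |\mathbf l|_1=k}\ \prod_{j=1}^m(1+2^{l_j}|u_j|)^{-2}.$$

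**Lemma 2.** *We have $|K(\mathbf x,\mathbf t)|\lesssim w(\mathbf x-\mathbf t)$ and*

$$\|w\|_\infty\lesssim N,\qquad\int_{\mathbb R^m}w\lesssim L,\qquad\int_{[-1,1]^m}w^4\lesssim2^{3k}L. \tag{8}$$

*Furthermore, for $\mathbf u\in[-1,1]^m$,*

$$w(\mathbf u)\lesssim2^k\Big(1+\log_+\frac1{2^k|\mathbf u|_\times}\Big)^{m-1}. \tag{9}$$

*Proof.* Let $K^{(l)}$ be the reproducing kernel of the univariate linear splines of mesh width $2^{-l}$. The mass matrix of the hat functions is tridiagonal. Its diagonal entries are of order $2^{-l}$, and the other entries of a row add up to half the diagonal entry. By a Neumann series, the entry $(i,i')$ of its inverse is $O(2^l2^{-|i-i'|})$. Hence

$$|K^{(l)}(x,t)|\lesssim2^l(1+2^l|x-t|)^{-2}.$$

The right-hand side changes only by a bounded factor if $l$ changes by one. So the bound also holds for $\tilde K^{(1)}:=K^{(1)}$ and for $\tilde K^{(l)}:=K^{(l)}-K^{(l-1)}$, $l\ge2$. Orthogonality and summation in the last direction give

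$$K=\sum_{\mathbf l\ge\mathbf 1,\ |\mathbf l|_1=k+m-1}\tilde K^{(l_1)}\otimes\dots\otimes\tilde K^{(l_{m-1})}\otimes K^{(l_m)}.$$

Lowering each of $l_1,\dots,l_{m-1}$ by one, we obtain $|K|\lesssim w$. The first two bounds in (8) hold because $w$ has $O(L)$ summands.

For (9), let $b_j:=\lceil\log_2(1/|u_j|)\rceil$ and $z:=(|\mathbf b|_1-k)_+$. An index $\mathbf l$ with $|\mathbf l|_1=k$ and $\sum_j(l_j-b_j)_+=a$ contributes at most $2^k4^{-a}$ to $w(\mathbf u)$. It satisfies $|l_j-b_j|\le a+z$ for all $j$, so there are at most $(2a+2z+1)^{m-1}$ such indices. Summation over $a\ge0$ gives (9).

Finally, $w\lesssim2^k$ on the set where $2^k|\mathbf u|_\times\ge1$, which therefore contributes $O(2^{3k}L)$ to $\int w^4$. By (7) and (9), the rest contributes at most a constant multiple of

$$\sum_{a\ge0}2^{4k}(1+a)^{4(m-1)}\,2^{-k-a}(k+a)^{m-1}\lesssim2^{3k}L.\qquad\square$$

In particular, $\|h\|_\infty\lesssim\sqrt N\|h\|_2$ on $V_k$, in agreement with theorem 4 of [3].

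Next, we introduce two families of thin boxes. Fix $\beta\in(0,1)$ and let $k_0:=\lfloor\beta k/(4m)\rfloor$. For $\sigma\in\{1,2\}$, put

$$\mathcal L_\sigma:=\{\mathbf l:|\mathbf l|_1=k,\ 2\le l_j\le k_0\text{ for all }j\ne\sigma\},\qquad B_{\mathbf l}:=\prod_{j=1}^m[-6\cdot2^{-l_j},6\cdot2^{-l_j}],$$

$$U_\sigma:=\bigcup_{\mathbf l\in\mathcal L_\sigma}B_{\mathbf l},\qquad q_\sigma:=\sum_{\mathbf l\in\mathcal L_\sigma}\mathbb 1_{B_{\mathbf l}},\qquad\Sigma_\sigma:=\{\mathbf u:|u_\sigma|\le12\cdot2^{(m-1)k_0-k}\}.$$

Then $U_\sigma\subset U_\sigma-U_\sigma\subset\Sigma_\sigma$ and $\mathbb 1_{U_\sigma}\le q_\sigma\lesssim2^{-k}w$. We set

$$v:=\int q_\sigma=12^m(k_0-1)^{m-1}2^{-k}\asymp L2^{-k},\qquad D:=2^{mk_0}\le2^{\beta k/4}.$$

The two families are transversal in the following sense:

$$q_1*q_2\le Dv^2,\qquad\int_{\mathbf z+\Sigma_\sigma}q_{3-\sigma}\le2D2^{-k}v\quad\text{for all }\mathbf z\in\mathbb R^m. \tag{10}$$

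Indeed, for $\mathbf l\in\mathcal L_1$ and $\mathbf l'\in\mathcal L_2$ we have $\sum_j\max(l_j,l_j')\ge2k-mk_0$. Thus translates of $B_{\mathbf l}$ and $B_{\mathbf l'}$ meet in a set of volume at most $12^mD2^{-2k}$, which gives the first bound. The second one holds because the boxes of the family $3-\sigma$ have length at least $12\cdot2^{-k_0}$ in direction $\sigma$.

**Lemma 3.** *There is a constant $c_0>0$ such that, for all $\mathbf x\in\Omega$ and $\sigma\in\{1,2\}$, the set*

$$M_\sigma(\mathbf x):=\{\mathbf t\in\Omega\cap(\mathbf x+U_\sigma):|K(\mathbf x,\mathbf t)|\ge2c_02^k\}$$

*satisfies $|M_\sigma(\mathbf x)|\gtrsim v$.*

*Proof.* Consider a cell of the univariate mesh of level $l\ge2$. Up to the factor $2^{l/2}/10$, two of the prewavelets of this level take one of the following pairs of values at the odd and the even end of the cell:

$$(10,-6)\text{ and }(1,-6),\qquad(11,-6)\text{ and }(1,-6),\qquad(11,-12)\text{ and }(1,0).$$

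In each case, the two affine functions are linearly independent and have no common zero. Hence $\sum_i\gamma_{l,i}^2\gtrsim2^l$ on $[0,1]$. The function

$$h:=\sum_{\mathbf l\in\mathcal L_\sigma}\sum_{\mathbf i}\gamma_{\mathbf l,\mathbf i}(\mathbf x)\,\gamma_{\mathbf l,\mathbf i}\in V_k$$

therefore satisfies $\langle h,K_{\mathbf x}\rangle=h(\mathbf x)\gtrsim2^kL$. The size of the supports gives $|h|\lesssim2^kq_\sigma(\cdot-\mathbf x)$. Thus $h$ vanishes outside $\mathbf x+U_\sigma$, and $\|h\|_1\lesssim L$.

If $c_0$ is small enough, the complement of $M:=M_\sigma(\mathbf x)$ contributes at most $2c_02^k\|h\|_1\le h(\mathbf x)/2$ to $\langle h,K_{\mathbf x}\rangle$. With (8), we obtain

$$2^kL\lesssim\int_Mw(\mathbf t-\mathbf x)^2\,\mathrm d\mathbf t\lesssim|M|^{1/2}(2^{3k}L)^{1/2},$$

i.e. $|M|\gtrsim L2^{-k}$. □

## 4 Stability analysis

### 4.1 Well-posedness

The matrix Chernoff inequality used in [3] yields $\|G-I\|\lesssim\sqrt{k/\omega}$ for $\omega\gtrsim k$. The factor $k$ would spoil the exponent in (2), so we need a finer estimate. We combine Rudelson's symmetrization argument [15] with a splitting of the multiplication operator into a part which raises and a part which lowers the degree. This splitting is used for other random matrices in [2, 11].

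For a constant $C_0$, let

$$\delta:=C_0\Big(\frac{\log^{m-1}(\omega k)}{\omega}\Big)^{1/2},$$

which tends to zero by (6). Let $\mathcal E^J$ be the event that

$$\|G^J-I\|\le\delta\qquad\text{and}\qquad\frac1n\sum_{i\notin J}w(\mathbf t_i-\mathbf z)\le C_0L\quad\text{for all }\mathbf z\in\Omega. \tag{11}$$

It does not depend on the points $\mathbf t_i$ with $i\in J$.

**Lemma 4.** *If $C_0$ is large enough, the event $\mathcal E:=\bigcap_{|J|\le2}\mathcal E^J$ has high probability.*

*Proof.* Since $\|G^J-G\|\lesssim1/\omega$ for $|J|\le2$, it suffices to treat $J=\emptyset$.

There are $O(N)$ dyadic boxes of volume $2^{-k}$. The expected number of points in each of them is $n2^{-k}\gtrsim\omega k$. By the scalar Chernoff bound, with high probability none contains more than twice this number. The summand $\mathbf l$ of $w(\cdot-\mathbf z)$ varies by a factor of at most $4^m$ on a box with side lengths $2^{-l_j}$. Hence $\frac1n\sum_iw(\mathbf t_i-\mathbf z)\le2\cdot4^m\int w\lesssim L$.

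To bound $G-I$, let $n\mu$ be the largest spectral norm of a matrix $(K(\mathbf t_i,\mathbf t_j))_{i,j\in S}$ with $|S|\le k$. For independent random signs $\epsilon_i$, let

$$Yh:=\frac1n\sum_i\epsilon_ih(\mathbf t_i)K_{\mathbf t_i}.$$

We first fix the points. A $V_k$-valued function of the signs has an expansion $F=\sum_SF_S\prod_{i\in S}\epsilon_i$, and we put $\|F\|^2:=\mathbb E_\epsilon\|F\|_2^2=\sum_S\|F_S\|_2^2$. Multiplication by $Y$ equals $\mathcal A+\mathcal A^*$, where

$$(\mathcal AF)_S:=\frac1n\sum_{i\in S}F_{S\setminus\{i\}}(\mathbf t_i)K_{\mathbf t_i}.$$

If $F$ has degree less than $k$, then

$$\|\mathcal AF\|^2\le\frac\mu n\sum_S\sum_{i\in S}F_{S\setminus\{i\}}(\mathbf t_i)^2\le\mu\|G\|\,\|F\|^2.$$

The same bound holds for $\mathcal A^*F$, because $\mathcal A^*$ lowers the degree and $\|\mathcal A^*F\|^2=\langle F,\mathcal A\mathcal A^*F\rangle$. We apply $Y$ a total of $k$ times to each element of an orthonormal basis of $V_k$ and obtain

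$$\mathbb E_\epsilon\|Y\|^{2k}\le\mathbb E_\epsilon\operatorname{tr}Y^{2k}\le N(4\mu\|G\|)^k.$$

Let $\Gamma:=(\mathbb E\|G-I\|^{2k})^{1/2k}$ and $\bar\mu:=(\mathbb E\mu^{2k})^{1/2k}$. Since $\mathbb EG=I$, symmetrization and the Cauchy–Schwarz inequality give

$$\Gamma\le4N^{1/2k}\sqrt{\bar\mu(1+\Gamma)}\lesssim\sqrt{\bar\mu(1+\Gamma)}. \tag{12}$$

It remains to estimate $\bar\mu$. For $i\ne j$, let

$$\xi_{ij}:=\log_+\frac1{nL|\mathbf t_i-\mathbf t_j|_\times},\qquad\Xi:=\max_i\sum_{j\ne i}\xi_{ij}.$$

By (6) and (7), $\mathbb P[\xi_{ij}>z\mid\mathbf t_i]\lesssim n^{-1}e^{-z}(1+z)^{m-1}$ for $z\ge0$. Hence $\mathbb E[e^{\xi_{ij}/2}\mid\mathbf t_i]\le1+C/n$. Given $\mathbf t_i$, the variables $\xi_{ij}$ are independent. It follows that $\mathbb P[\Xi>z]\lesssim ne^{-z/2}$, and integration of this tail gives $(\mathbb E\,\Xi^{2k(m-1)})^{1/2k}\lesssim L$.

Since $nL2^{-k}\asymp\omega L^2$, estimate (9) shows that

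$$|K(\mathbf t_i,\mathbf t_j)|\lesssim2^k\big(\log^{m-1}(\omega k)+\xi_{ij}^{m-1}\big).$$

We bound the spectral norm by the largest absolute row sum and get

$$n\mu\lesssim N+2^kk\log^{m-1}(\omega k)+2^k\,\Xi^{m-1}.$$

As $k\le L$, this implies $\bar\mu\lesssim\log^{m-1}(\omega k)/\omega\to0$. Now (12) gives $\Gamma\lesssim\sqrt{\bar\mu}$, and Markov's inequality gives $\mathbb P[\|G-I\|>2\Gamma]\le4^{-k}$. □

### 4.2 Upper and lower bounds

For the upper bound, we iterate an operator which is small in $L_2$ and of moderate size in $L_\infty$. Arguments of this type appear in [7, 8].

**Theorem 1 (Upper bound).** *There is a constant $C$ such that the following holds for every integer $r\ge0$ with*

$$\bar\Lambda_r:=(CL)^{r+1}+C\sqrt N\,\delta^{r+1}.$$

*On $\mathcal E^\emptyset$, we have $\Lambda_\infty\le\bar\Lambda_r$. On $\mathcal E^J$, we have $\|Z^J(\mathbf x,\cdot)\|_1\le\bar\Lambda_r$ for all $\mathbf x\in\Omega$.*

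*Proof.* By lemma 2, (11) and $QQ^*=G$,

$$\|Q\|_{\infty\to\infty}+\|I-G\|_{\infty\to\infty}\lesssim L,\qquad\|Q\|\le2,\qquad\|I-G\|\le\delta\le\tfrac12. \tag{13}$$

We write

$$P=\sum_{j=0}^r(I-G)^jQ+(I-G)^{r+1}G^{-1}Q. \tag{14}$$

The sum is estimated in the maximum norm. The remainder is estimated in $L_2$, after which we use $\|h\|_\infty\lesssim\sqrt N\|h\|_2$. This proves the first assertion.

The orthogonal projection $\Pi$ onto $V_k$ obeys the same bounds as $Q$, by (8). With $g:=\operatorname{sign}Z^J(\mathbf x,\cdot)$, we have $\|Z^J(\mathbf x,\cdot)\|_1=((G^J)^{-1}\Pi g)(\mathbf x)$. So the same argument proves the second assertion. □

The next theorem shows that a factor of order $L$ is really gained in every step. Its proof is modelled on the factorization of Green's functions along the paths of a tree, which is familiar from the theory of localization [1]. Here the tree has to be found inside the data set, and lemma 1 controls the error of the factorization.

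**Theorem 2 (Lower bound).** *For every $\beta\in(0,1)$, there is a constant $c>0$ with the following property. Let $r=r(k,n)\ge0$ be an integer with*

$$(\omega L^2)^r\le N^{1-\beta}. \tag{15}$$

*Then the probability that $\Lambda(\mathbf x)\ge(cL)^{r+1}$ tends to one, uniformly in $\mathbf x\in\Omega$.*

*Proof.* We use the boxes of section 3 for this $\beta$ and read their index $\sigma$ modulo $2$. Let $\mathbf t_0:=\mathbf x$ and

$$d:=nv\asymp\omega L^2,\qquad\eta:=\frac{c_02^k}{2n}\asymp\frac1{\omega L},\qquad\tau_a:=n\eta^a.$$

Note that $d\eta\asymp L$. By (15), $r\lesssim k/\log(\omega k)$. Hence $C^r=2^{o(k)}$ for every constant $C>0$, and $(\log(\omega k))^r=2^{o(k)}$.

*Step 1: Every point has many strongly coupled neighbors.* For $0\le i\le n$, let

$$\mathcal C_\sigma(i):=\big\{j\in\{1,\dots,n\}\setminus\{i\}:\mathbf t_j-\mathbf t_i\in U_\sigma,\ |Z(\mathbf t_i,\mathbf t_j)|\ge c_02^k\big\}.$$

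Given $\mathbf t_i$, the number of indices $j\ne i$ with $\mathbf t_j\in M_\sigma(\mathbf t_i)$ is binomial. By lemma 3, its mean is $\gtrsim d\gtrsim k^2$. The Chernoff bound and (6) show that, with high probability, this number is $\gtrsim d$ for all $i$ and $\sigma$.

On $\mathcal E$, the function $h:=Z(\mathbf t_i,\cdot)-K(\mathbf t_i,\cdot)=(G^{-1}-I)K_{\mathbf t_i}$ satisfies

$$\sum_{j=1}^nh(\mathbf t_j)^2=n\langle h,Gh\rangle\lesssim n\delta^2N\asymp\delta^2d\,4^k.$$

So only $O(\delta^2d)=o(d)$ indices have $|h(\mathbf t_j)|>c_02^k$. Thus there is a constant $c_1\in(0,1)$ such that, with high probability,

$$|\mathcal C_\sigma(i)|\ge4c_1d\qquad\text{for all }i\text{ and }\sigma. \tag{16}$$

In the other direction, $w\gtrsim2^k$ on $U_\sigma$. On $\mathcal E^J$, every set $\mathbf z+U_\sigma$ with $\mathbf z\in\Omega$ therefore contains at most $Cd$ points $\mathbf t_j$ with $j\notin J$.

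*Step 2: Few paths are irregular.* A *path* of length $a\ge1$ is a tuple $(i_1,\dots,i_a)$ of distinct indices in $\{1,\dots,n\}$ with

$$\mathbf t_{i_b}-\mathbf t_{i_{b-1}}\in U_b\quad\text{for }b=1,\dots,a,\qquad i_0:=0.$$

A given tuple is a path with probability at most $v^a$. We call a path of length $a\le r$ with end $i:=i_a$ *regular* if it has the following two properties.

- **(R1)** If $i'$ is the end of a path of length at most $a$ which avoids $i$, then $\mathbf t_{i'}-\mathbf t_i\notin\Sigma_{a+1}$.
- **(R2)** The sum of $|Z^{\{i,j\}}(\mathbf x,\mathbf t_j)|$ over all $j\in\{1,\dots,n\}$ off the path with $\mathbf t_j-\mathbf t_i\in U_{a+1}$ is at most $\tau_a/4$.

By (R1), none of $i_1,\dots,i_{a-1}$ has its point in $\mathbf t_i+U_{a+1}$. For a regular path, the sum in (R2) thus contains all $j\ne i$ with $\mathbf t_j-\mathbf t_i\in U_{a+1}$.

We now bound the expected number of irregular paths of length $a$, counted on the event $\mathcal E$.

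For (R1), fix a tuple and condition on all points except $\mathbf t_i$. This determines the event $\mathcal E^{\{i\}}$ and the possible indices $i'$. On $\mathcal E^{\{i\}}$, there are at most $2(Cd)^r$ such indices, by step 1. By (10), the probability that $\mathbf t_i$ lies both in $\mathbf t_{i_{a-1}}+U_a$ and in one of the slabs $\mathbf t_{i'}+\Sigma_{a+1}$ is then at most $4(Cd)^rD2^{-k}v$. The first $a-1$ steps have probability at most $v^{a-1}$, and there are at most $n^a$ tuples. The expected number of paths violating (R1) is therefore at most

$$4d^a(Cd)^rD2^{-k}\le d^a\,2^{-3\beta k/4+o(k)}.$$

For (R2), fix a tuple and an index $j$ outside it. Condition on all points except $\mathbf t_i$ and $\mathbf t_j$. This determines $\mathcal E^{\{i,j\}}$ and $Z^{\{i,j\}}$. On $\mathcal E^{\{i,j\}}$, (10) and theorem 1 give

$$\int_\Omega\int_\Omega q_a(\mathbf t_i-\mathbf t_{i_{a-1}})\,q_{a+1}(\mathbf t_j-\mathbf t_i)\,|Z^{\{i,j\}}(\mathbf x,\mathbf t_j)|\,\mathrm d\mathbf t_i\,\mathrm d\mathbf t_j\le Dv^2\bar\Lambda_r.$$

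The expected total of the sums in (R2) over all paths of length $a$ is hence at most $d^{a+1}D\bar\Lambda_r$. Since $\tau_a\ge\tau_r$, the expected number of paths violating (R2) is at most $4d^{a+1}D\bar\Lambda_r/\tau_r$. Here

$$\frac d{\tau_r}=v\eta^{-r}\le2^{-k+o(k)}(\omega L)^r,\qquad\bar\Lambda_r\le2^{o(k)}\big(L^r+2^{k/2}\omega^{-r/2}\big).$$

With $\varrho:=2^{-k}(\omega L^2)^r\le2^{-\beta k+o(k)}$, the product of these two bounds is $2^{o(k)}(\varrho+\sqrt\varrho)$. As $D\le2^{\beta k/4}$, the expected number of violations is at most $d^a2^{-\beta k/4+o(k)}$.

By lemma 4, Markov's inequality and a union bound over $a$, with high probability

$$\#\{\text{irregular paths of length }a\}\le d^a2^{-\beta k/8}\qquad\text{for }a=1,\dots,r. \tag{17}$$

*Step 3: Construction of the tree.* Assume that $\mathcal E$, (16) and (17) hold. We construct disjoint sets $T_1,\dots,T_{r+1}\subset\{1,\dots,n\}$ with

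$$|T_a|\ge(c_1d)^a\qquad\text{and}\qquad|Z(\mathbf x,\mathbf t_i)|\ge\tau_a\quad\text{for }i\in T_a. \tag{18}$$

To every $i\in T_a$ we also assign a path $(i_1,\dots,i_a)$ with $i_b\in T_b$ and $i_a=i$. We start with $T_1:=\mathcal C_1(0)$.

Suppose that $T_1,\dots,T_a$ are given and $a\le r$. Let $T_a'$ consist of the elements of $T_a$ whose path is regular. Since $c_1^a\ge c_1^r=2^{-o(k)}$, (17) shows that $|T_a'|\ge|T_a|/2$.

Let $i\in T_a'$. The path assigned to any other $i'\in T_1\cup\dots\cup T_a$ avoids $i$. By (R1), we have $\mathbf t_{i'}-\mathbf t_i\notin\Sigma_{a+1}\supset U_{a+1}-U_{a+1}$. Consequently, the sets $\mathbf t_i+U_{a+1}$, $i\in T_a'$, are pairwise disjoint. The sets $\mathcal C_{a+1}(i)$ are then disjoint from each other and from $T_1\cup\dots\cup T_a$.

For $j\in\mathcal C_{a+1}(i)$, lemma 1 gives

$$|Z(\mathbf x,\mathbf t_j)|\ge2\tau_{a+1}-|Z^{\{i,j\}}(\mathbf x,\mathbf t_j)|.$$

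By (R2), the last term exceeds $\tau_{a+1}$ for at most $1/(4\eta)\asymp d/L$ indices $j$. We discard them. By (16), at least $2c_1d$ indices remain. We put them into $T_{a+1}$ and assign to each the path of $i$, extended by one step. Doing this for all $i\in T_a'$ gives (18) for $a+1$.

Finally, (5) and (18) yield

$$\Lambda(\mathbf x)\ge\frac{|T_{r+1}|\,\tau_{r+1}}n\ge(c_1d\eta)^{r+1}\ge(cL)^{r+1}.\qquad\square$$

### 4.3 Growth of the Lebesgue constant

The tree branches at a rate of order $\omega L^2$. It reaches a size close to $N$ after about

$$R:=\frac{\log N}{\log(\omega L^2)}$$

generations, and this is where theorems 1 and 2 meet.

**Theorem 3 (Lebesgue constant).** *Let (6) hold and let $\mathbf x\in\Omega$.*

1. *Let $\log\omega/\log N\to\alpha>0$. If $1/\alpha$ is an integer, assume also that $\omega\gtrsim N^\alpha$. Then, with high probability,*
$$\Lambda(\mathbf x)\asymp\Lambda_\infty\asymp L^{\lceil1/\alpha\rceil}.$$
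2. *Let $\log\omega=o(k)$. Then, with high probability, $\Lambda(\mathbf x)$ and $\Lambda_\infty$ are both equal to $L^{(1+o(1))R}$.*

*Proof.* In the first case, take $r:=\lceil1/\alpha\rceil-1$. Then $r\alpha<1$, so theorem 2 applies with $\beta=(1-r\alpha)/2$. Moreover, $\omega^{r+1}\gtrsim N$ and $\delta^2\lesssim L/\omega$. Hence $\sqrt N\delta^{r+1}\lesssim L^{(r+1)/2}$, and theorem 1 gives the upper bound.

In the second case, $R\to\infty$. Fix $\beta\in(0,1)$. Theorem 2 with $r=\lfloor(1-\beta)R\rfloor$ gives $\Lambda(\mathbf x)\ge(cL)^{(1-\beta)R}$. For the upper bound, take $r+1=\lceil(1+\beta)R\rceil$. Then

$$N\le(\omega L^2)^{(r+1)/(1+\beta)}\qquad\text{and}\qquad\delta^2\le L^2(\omega L^2)^{-1/(1+\beta)}.$$

Thus $\sqrt N\delta^{r+1}\le L^{r+1}$ and $\Lambda_\infty\le(CL)^{(1+\beta)R+1}$. Since $L\to\infty$ and $\beta$ is arbitrary, the assertion follows. □

This proves (2) and (3). The lower bounds are uniform in $\mathbf x$. By Fubini's theorem, they hold with high probability on all of $\Omega$ except for a set of volume $o(1)$. So the growth is not caused by the boundary or by an exceptional gap in the data.

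The orthogonal projection onto $V_k$ has norm $O(L)$ in $L_\infty$. By (3), the regression operator reaches this order for $n\asymp N^2$, but for no smaller power of $N$.

**Corollary 1 (Critical exponent).** *Let (6) hold with $\omega=k^{\lambda+o(1)}$ for some $\lambda\ge0$, and put $p_*:=2+\lambda/(m-1)$. For fixed $p$, with high probability,*

$$\Lambda_p\lesssim L^{1-2/p}\quad\text{if }2\le p<p_*,\qquad\qquad\Lambda_p=N^{1/p_*-1/p+o(1)}\quad\text{if }p_*\le p\le\infty.$$

*Proof.* We have $L^R=N^{1/p_*+o(1)}$ and $\delta^2=L^{2-p_*+o(1)}$. As in [8], we use interpolation. By (13) and the Riesz–Thorin theorem,

$$\|(I-G)^jQ\|_{p\to p}\lesssim L^{1-2/p}\vartheta^j,\qquad\vartheta:=(CL)^{1-2/p}\delta^{2/p}=L^{1-p_*/p+o(1)}.$$

For $p<p_*$, we have $\vartheta\to0$ and can sum the Neumann series.

For $p\ge p_*$, we use (14) with $r=\lfloor R\rfloor$. The sum has norm at most $N^{1/p_*-1/p+o(1)}$. The same holds for the remainder, because $\|h\|_p\lesssim N^{1/2-1/p}\|h\|_2$ on $V_k$ and $\delta^R=N^{1/p_*-1/2+o(1)}$.

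Conversely, Hölder's inequality and (8) give

$$|h(\mathbf x)|\le\|K_{\mathbf x}\|_\infty^{1/p}\|K_{\mathbf x}\|_1^{1-1/p}\|h\|_p\lesssim N^{1/p}L\,\|h\|_p\qquad\text{for }h\in V_k.$$

Hence $\Lambda_\infty\lesssim N^{1/p}L\,\Lambda_p$, and theorem 3 gives the lower bound. □

## 5 Error analysis

The data which realize $\Lambda_\infty$ oscillate from point to point. We now show that the same loss occurs for exact values of smooth functions.

Let $0<s\le2$, and let $\Delta^2_{\nu,h}$ be the second difference with step $h>0$ in direction $\nu$. The mixed Hölder–Zygmund class $\mathcal H^s$ consists of the continuous functions $g$ on $\Omega$ with

$$\Big|\prod_{\nu\in e}\Delta^2_{\nu,h_\nu}g\Big|\le\prod_{\nu\in e}h_\nu^s\qquad\text{for all }e\subset\{1,\dots,m\},$$

wherever the differences are defined. For $e=\emptyset$, this means $|g|\le1$. The case $s=2$ is the classical sparse grid setting of bounded mixed second derivatives. We write $Pg$ for the regression function of the data $g(\mathbf t_i)$ and study

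$$\operatorname{err}_s:=\sup_{g\in\mathcal H^s}\|g-Pg\|_\infty.$$

The supremum is taken after the points have been drawn. We need the standard estimates

$$2^{-sk}\lesssim\sup_{g\in\mathcal H^s}\ \inf_{f\in V_k}\|g-f\|_\infty\lesssim2^{-sk}L. \tag{19}$$

For the upper bound, expand $g$ in the hierarchical hat basis, see [4]. The coefficients are mixed second differences, so level $\mathbf l$ contributes at most $2^{-s|\mathbf l|_1}$. All levels which are missing in $V_k$ have $|\mathbf l|_1\ge k$. For the lower bound, take a small multiple of $2^{-sk}\sin(2^k\pi t_1)$ and note that all functions in $V_k$ are affine in $t_1$ on $[0,2^{-k}]$.

**Theorem 4 (Worst-case error).** *Let (6) hold and let $\log\omega=o(k)$. Then, with high probability,*

$$\operatorname{err}_s=N^{-s}L^{(1+o(1))R}.$$

*Proof.* Since $P$ reproduces $V_k$, (19) gives $\operatorname{err}_s\lesssim(1+\Lambda_\infty)2^{-sk}L$. As $R\to\infty$, the upper bound follows from theorem 3.

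For the lower bound, fix $\beta\in(0,1)$ and $\mathbf x\in\Omega$. We use the tree from the proof of theorem 2 with $r=\lfloor(1-\beta)R\rfloor\ge1$. On $\mathcal E$, we have $\kappa_i\le2$ and $|Z|\le C_1N$ with a constant $C_1$. Choose $\mathbf l\in\mathcal L_{r+1}$ and shrink $B_{\mathbf l}$ about the origin to a box $B\subset U_{r+1}$ of volume

$$|B|=\frac{c_1^r}{kN}.$$

We call a path of length $r$ with end $i$ *crowded* if more than $\omega/(8C_1)$ indices $j$ off the path satisfy $\mathbf t_j\in\mathbf t_i+B$. The expected number of crowded paths is at most

$$d^r\,\frac{8C_1n|B|}\omega=\frac{8C_1}k\,(c_1d)^r.$$

Hence, with high probability, there is a set $T\subset T_r'$ with $|T|\ge(c_1d)^r/4$ whose paths are not crowded. For $i\in T$, lemma 1, (R1), (R2) and (18) give

$$\sum_{j\ne i,\ \mathbf t_j\in\mathbf t_i+B}|Z(\mathbf x,\mathbf t_j)|\le\frac{\tau_r}4+\frac\omega{8C_1}\cdot\frac{2C_1N}n\,|Z(\mathbf x,\mathbf t_i)|\le\frac12|Z(\mathbf x,\mathbf t_i)|. \tag{20}$$

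Fix a smooth function $\psi$ with support in $(-\frac12,\frac12)^m$ and $0\le\psi\le\psi(\mathbf 0)=1$. Let $b_1,\dots,b_m\le3$ be the side lengths of $B$, and let $\psi_B(\mathbf u):=\psi(u_1/b_1,\dots,u_m/b_m)$. We define

$$g:=c_2|B|^s\sum_{i\in T}\operatorname{sign}\big(Z(\mathbf x,\mathbf t_i)\big)\,\psi_B(\cdot-\mathbf t_i).$$

The summands have disjoint supports by step 3 in the proof of theorem 2. We estimate a second difference by the second derivative if $h_\nu\le b_\nu$ and by the function values otherwise. This gives

$$\Big|\prod_{\nu\in e}\Delta^2_{\nu,h_\nu}g\Big|\lesssim c_2|B|^s\prod_{\nu\in e}\min(1,h_\nu/b_\nu)^2\lesssim c_2\prod_{\nu\in e}h_\nu^s.$$

So $g\in\mathcal H^s$ for a small constant $c_2>0$. By (20),

$$Pg(\mathbf x)=\frac1n\sum_jZ(\mathbf x,\mathbf t_j)g(\mathbf t_j)\ge c_2|B|^s\,\frac{|T|\tau_r}{2n}\ge\frac{c_2}8|B|^s(c_1d\eta)^r,$$

whereas $|g(\mathbf x)|\le c_2|B|^s$. Therefore

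$$\operatorname{err}_s\gtrsim(kN)^{-s}(cL)^r=N^{-s}L^{(1-\beta+o(1))R}.$$

Since $\beta$ is arbitrary, the proof is complete. □

For a given number of data points, a coarser grid approximates less well but is more stable. Balancing these two effects gives our last result.

**Corollary 2 (Optimal coupling in the maximum norm).** *Let $0<s\le2$, let $n\to\infty$ and put*

$$X:=\sqrt{\tfrac{m-1}s\,\log n\,\log\log n}.$$

1. *If $N\asymp n/\log n$, then $\operatorname{err}_s=n^{-s+\frac{m-1}{2m-1}+o(1)}$ with high probability.*
2. *For every choice of $k=k(n)$ with $\omega\ge(\log k)^m$, with high probability*
$$\operatorname{err}_s\ge n^{-s}e^{(2-o(1))sX}.$$
*The matching upper bound (4) holds if and only if $N=n\,e^{-(1+o(1))X}$.*

*Proof.* In the first case, $\omega\asymp k$ and $L^R=N^{(m-1)/(2m-1)+o(1)}$. So the assertion follows from theorem 4.

For the second case, write $\omega=e^{zX}$. Along the values of $n$ with $z\ge3$, the lower bound in (19) already gives $\operatorname{err}_s\gtrsim N^{-s}\ge n^{-s}e^{3sX}$. Along those with $z<3$, theorem 4 applies. There we have $\log N\sim\log n$ and $\log L\sim(m-1)\log\log n=o(X)$. With $z':=z+2\log L/X=z+o(1)$, we obtain

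$$\log(n^s\operatorname{err}_s)=sX\Big(z+\frac{1+o(1)}{z'}\Big).$$

The function $z+1/z$ has the minimum $2$, attained only at $z=1$. A coupling with $z\to1$ exists, because $\log\omega$ changes by $O(1)$ when $k$ changes by one. □

Let us apply these results to the two couplings of [3]. For noisy data, the coupling is $N\asymp n^{1/(2s+1)}(\log n)^{m-1}$, which corresponds to $\alpha=2s$. For $s>1/2$, the Lebesgue constant then has the order $(\log n)^{m-1}$.

For noiseless data, the coupling is $N\asymp n/\log n$. In the setting $m=s=2$ of the experiments in [3], we get $\Lambda_\infty=n^{1/3+o(1)}$ and $p_*=3$. The worst-case uniform error is $n^{-5/3+o(1)}$, while the slightly coarser grid of corollary 2 achieves $n^{-2+o(1)}$. For $s<(m-1)/(2m-1)$, the worst-case error under the noiseless coupling even diverges.

## 6 Conclusion

We determined the growth of the Lebesgue constant of sparse grid least squares regression from $n=N(\log k)^m$ up to polynomial sample sizes. In this range, it is polylogarithmic in $N$ exactly when the oversampling factor grows at least like a positive power of $N$. For polylogarithmic oversampling, we found the critical exponent for $L_p$ stability. We also obtained the sharp worst-case rate in the maximum norm, together with the coupling which attains it.

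Our results are asymptotic, and the terms $o(1)$ may decay too slowly for the limiting exponents to be visible on small grids. Furthermore, the extremal function in theorem 4 depends on the data points. The theorem therefore limits guarantees which hold for a whole class on one data set. It gives no lower bound for a single function fixed in advance.

The range $1\le\omega<(\log k)^m$ and the precise transitions between the steps of (3) remain open, as do non-uniform distributions and regularized problems. Apart from its dimension, the space $V_k$ enters section 4 only through lemmas 2 and 3. An extension of the stability results to splines of higher order thus reduces to these two kernel estimates.
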